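# On Bayesian Mixtures of Experts: How the Gating Function Decides the Fate of Surplus Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian mixture of experts (MoE) is usually fitted with more experts than the data require. For strongly identifiable mixtures, Rousseau and Mengersen proved that the posterior empties the surplus components when the Dirichlet parameter is below half the number of parameters per component. Gaussian mixtures of linear experts violate their hypothesis. We determine the correct threshold for these models, together with the learning coefficient that governs the marginal likelihood.

For shared experts, whose weights ignore the input, our formula covers every number of fitted experts. With $d$ covariates, the classical rule is correct exactly when there are at most $d+1$ surplus experts, and the threshold then decreases to $d/2$. For softmax gating, we obtain the exact threshold when the number of experts is less than doubled, and we show that emptying fails under heavy overfitting for every fixed Dirichlet parameter. For normalized sigmoid gating with non-parallel gates, the threshold is infinite as long as the number of experts is less than doubled.

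## 1 Introduction

A mixture of experts [2] combines several regression models through a gating function. The number of experts is rarely known, so a common Bayesian strategy is to fit too many and let the posterior remove the surplus. The posterior can do this in two ways. It can send the surplus weights to zero, or it can let several fitted experts imitate one true expert. Only the first outcome reveals the true experts directly.

Rousseau and Mengersen [3] settled this competition for mixtures satisfying a second-order identifiability condition. If a component has $p$ parameters and the weights have a Dirichlet prior with parameter $\alpha$, the transition occurs at $\alpha=p/2$. Their condition fails for Gaussian linear experts with unknown intercepts and variances, because the Gaussian density solves the heat equation. Their theory also excludes input-dependent weights.

A closely related question concerns the *learning coefficient*, which replaces half the dimension in the expansion of the marginal likelihood [4] and is the input to the singular BIC [5]. To our knowledge, neither the threshold nor the learning coefficient has been determined for Gaussian MoE.

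Our starting point is the analysis of DeepSeekMoE by Nguyen et al. [1], which concerns maximum likelihood rates. Its key idea is that the gate controls how a true expert can be split among fitted ones. Under input-independent weights, differences in slopes are visible at second order however many experts take part, while intercepts and variances can cancel to high order. Under sigmoid scores, a non-constant score cannot be split at all. We turn these observations into exact estimates of the prior volume of split configurations.

**Contributions.** Let $k_*$ and $k$ be the true and fitted numbers of experts, and let $m=k-k_*$. Our results, summarized in Table 1, involve an explicit concave function $\psi$ with $\psi(m)=m$ for $m\le d+1$ and $\psi(m)\sim\sqrt{(6+3d/2)m}$.

*(1) Shared experts.* We find the threshold and the learning coefficient for all $d\geq1$, $k_*$ and $k$. Any $\alpha\le d/2$ empties the surplus, however large it is.

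*(2) Softmax gating.* We find both quantities for $k<2k_*$. For large $k$, the learning coefficient is sublinear in $k$, so no fixed $\alpha$ is safe.

*(3) Normalized sigmoid gating.* For $k<2k_*$ and non-parallel true gates, every $\alpha$ empties the surplus.

**Table 1.** The learning coefficient is $\frac12[D+m\min(\alpha,\alpha_c)]$.

| Gate | Range | Dimension $D$ | Threshold $\alpha_c$ |
|---|---|---|---|
| Shared | all $k>k_*$ | $k_*(d+3)-1$ | $d/2+\psi(m)/m$ |
| Softmax | $k_*<k<2k_*$ | $k_*(2d+3)-d-1$ | $d+\psi(m)/m$ |
| Normalized sigmoid | $k_*<k<2k_*$ | $k_*(2d+3)$ | $\infty$ |

**Notation.** The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that may depend on the model, the prior and the truth. The relation $\lessapprox$ also hides a fixed power of $\log(1/\epsilon)$. We write $V$ for total variation distance, $\sigma(t)=1/(1+e^{-t})$, and $a\vee b=\max(a,b)$.

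## 2 Related Work

On the Bayesian side, learning coefficients have been bounded for general mixtures [11], and computed for Gaussian mixtures with known variance [12] and for some multinomial mixtures [13]. Posterior contraction has been studied for strongly identifiable regression mixtures [14] and for softmax MoE [15]. An emptying theorem for Dirichlet process mixtures appears in [16]. Our problem requires matching upper and lower bounds on prior volume, which contraction rates do not supply.

On the frequentist side, the effect of the heat equation was identified in [6]. Its counterparts for input-independent and softmax gates were analyzed in [7] and [8], and cell-by-cell losses were developed in [9]. Zhang and Zhang [10] recently found the exact order of the associated polynomial systems. They also showed that replicating all experts at once can preserve a softmax MoE, which defeats the inverse bounds for linear experts in [1, 8] on large fitted classes. We therefore prove the inverse bounds that we need.

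We borrow several other ideas. Gauss–Hermite configurations are used as in [10, 17], and Theorem 3 builds on the replication in [10]. Lemma 1 rests on Sturm's principle that zeros of a solution of the heat equation disappear at multiple zeros [18]. Lemma 2 resembles the convergence problem for the singular integral in Tarry's problem [19]. Identifying sigmoids through their complex poles goes back at least to [20].

## 3 On Shared Experts

**Problem setting.** Let $d\geq 1$. An expert $\eta=(a,\mu,v)\in\mathbb R^d\times\mathbb R\times(0,\infty)$ has the Gaussian conditional density $\mathcal N_\eta(y|x)$ with mean $a^\top x+\mu$ and variance $v$. The fitted model is
$$
f_\theta(y|x)=\frac{\sum_{i=1}^k s_i(x)\,\mathcal N_{\eta_i}(y|x)}{\sum_{i=1}^k s_i(x)},\qquad
s_i(x)=\begin{cases}w_i&\text{(shared)},\\ w_ie^{\beta_i^\top x}&\text{(softmax)},\\ \sigma(\beta_i^\top x+\log w_i)&\text{(normalized sigmoid)}.\end{cases}
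$$
We study the three gates separately. Apart from its weight, an expert has $p=d+2$ parameters in the shared model and $p=2d+2$ in the other two. Put $\bar w_i=w_i/\sum_l w_l$.

The data are $n$ i.i.d. pairs from a model $f_*$ with the same gate and $k_*<k$ experts. True parameters and scores carry a star.

**Universal assumptions.**

*(A.1) The input $X$ is bounded and has a Lebesgue density.*

*(A.2) Each $w_i$ lies in $(0,W]$. The remaining parameters lie in a compact box on which $v>0$. The prior $\Pi$ has density $\asymp\prod_i w_i^{\alpha-1}$, where $\alpha>0$.*

*(A.3) The true parameters are interior points, and $\eta_1^*,\dots,\eta^*_{k_*}$ are distinct.*

Under (A.2), the vector $\bar w$ has a density comparable to the Dirichlet density with parameter $\alpha$, and it may be exactly Dirichlet. For all three gates, the gating weight of expert $i$ is $\asymp\bar w_i$ uniformly in the input. Let
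$$
\mathcal L_n(\theta)=\prod_{t=1}^n\frac{f_\theta(Y_t|X_t)}{f_*(Y_t|X_t)},\qquad Z_n=\int\mathcal L_n\,d\Pi .
$$

**Definition 1.** The *learning coefficient* is $\lambda$ if $\log Z_n=-\lambda\log n+O_P(\log\log n)$. The posterior *empties* the surplus if, for some $C$, the event
$$
\sum_{j\le k_*}\|\eta_j-\eta_j^*\|+\sum_{i>k_*}\bar w_i\le \frac{(\log n)^C}{\sqrt n}\quad\text{after relabelling}
$$
has posterior probability tending to one in probability. It *retains* the surplus if the same is true of the event $\min_i\bar w_i\ge(\log n)^{-C}$.

These properties are governed by the prior mass of the sets
$$
\mathcal B(\epsilon)=\{\theta:\mathbb E_XV(f_\theta,f_*)\le\epsilon\},\qquad
\mathcal B_\chi(\epsilon)=\Big\{\theta:\mathbb E_X\!\int\frac{(f_\theta-f_*)^2}{f_\theta}\,dy\le\epsilon^2\Big\}.
$$

**Proposition 1.** *Suppose that $\Pi(\mathcal B_\chi(\epsilon))\gtrsim\epsilon^\Lambda$ for small $\epsilon$, where $\Lambda>0$. Then $1/Z_n=O_P(n^{\Lambda/2})$. Moreover, with $\epsilon_n=C\sqrt{\log(n)/n}$ and $C$ large, every sequence of measurable sets $A_n$ satisfies*
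$$
\int_{A_n}\mathcal L_n\,d\Pi=O_P\big(\Pi(A_n\cap\mathcal B(\epsilon_n))+n^{-\Lambda}\big).
$$

The proof is in Appendix C.1.

**Technical challenges.** Maximum likelihood rates depend on the highest order of cancellation that fitted experts can achieve. The posterior instead favors the order that occupies the most volume. An upper bound must therefore cover configurations with weights of all sizes and clusters at all scales. The slopes add a further difficulty, because the number of constraints on them depends on the arrangement of the intercepts and variances. We reduce all these cases to one moment estimate for sublevel sets of random polynomial solutions of the heat equation.

**The splitting exponent.** For integers $q\ge3$, put $L_q=2\vee\lfloor q/2\rfloor$ and
$$
m_q=\frac13\Big(\sum_{\ell=3}^q\ell+d\sum_{\ell=1}^{L_q}\ell\Big),\qquad \psi(m_q)=q-2+\frac{dL_q}2 .
$$
Set $\psi(0)=0$ and interpolate linearly. Then $\psi(m)=m$ up to $m_3=d+1$. For $r\ge4$ and $m_{r-1}\le m\le m_r$,
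$$
\psi(m)=\frac{3m}r+\sum_{\ell=3}^r\Big(1-\frac\ell r\Big)+d\sum_{\ell=1}^{\lfloor r/2\rfloor}\Big(\frac12-\frac\ell r\Big).\tag{1}
$$
The successive slopes are $1,\frac34,\frac35,\dots$. Hence $\psi$ is concave and $\psi(m)/m$ is non-increasing.

**Theorem 1.** *Consider shared experts with any $k>k_*$. Let $D=k_*(d+3)-1$ and $\alpha_c=d/2+\psi(m)/m$. Then the learning coefficient is*
$$
\lambda=\tfrac12\big[D+m\min(\alpha,\alpha_c)\big].
$$
*The posterior empties the surplus if $\alpha<\alpha_c$ and retains it if $\alpha>\alpha_c$.*

The proof is in Appendix B.1. We note three consequences.

*(i) Validity of the classical rule.* We have $\alpha_c=p/2$ if and only if $m\le d+1$. For $d=1$, the classical value is $3/2$. The true values at $m=3,5,8$ are $17/12$, $13/10$ and $19/16$, and the flat prior $\alpha=1$ retains the surplus once $m\ge20$.

*(ii) A uniformly safe prior.* The threshold always exceeds $d/2$ and tends to $d/2$ as $m\to\infty$. Thus $\alpha$ empties the surplus for every $k$ exactly when $\alpha\le d/2$. Each slope coordinate contributes $1/2$ because it remains visible at second order.

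*(iii) Model selection.* The learning coefficient depends on the truth only through $k_*$, as the singular BIC [5] requires.

## 4 On Routed Experts

### 4.1 Softmax Gating

**Theorem 2.** *Consider softmax gating with $k_*<k<2k_*$. The conclusions of Theorem 1 hold with $D=k_*(2d+3)-d-1$ and $\alpha_c=d+\psi(m)/m$.*

In this range, some true expert is fitted only once, which fixes the normalization of the gate. When every true expert is split, the scores can acquire a common input-dependent factor. Under heavy overfitting, this removes the lower bound on the cost of a surplus expert.

**Theorem 3.** *Consider softmax gating. There is $C_0=C_0(d,k_*)$ such that the following holds for all $k\ge C_0$ and $\alpha>0$, with $\Lambda=C_0k^{(d+1)/(d+2)}$. First,*
$$
-\log Z_n\le\tfrac12\Lambda\log n+O_P(1).
$$
*Second, if $c>0$, $j<k$ and $2c\alpha j>\Lambda$, the posterior probability that at least $j$ of the $\bar w_i$ are below $n^{-c}$ tends to zero in probability. In particular, the posterior does not empty the surplus when $\alpha m>\Lambda$.*

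The proofs are in Appendices B.1 and B.2. For fixed $\alpha$, the condition $\alpha m>\Lambda$ holds for all large $k$. Softmax gating therefore has no counterpart of the uniformly safe prior in Theorem 1.

### 4.2 Normalized Sigmoid Gating

Write $\theta_i=(w_i,\beta_i,\eta_i)$, and define the loss
$$
\mathcal D(\theta)=\min_{\text{relabellings}}\Big\{\sum_{j\le k_*}\|\theta_j-\theta_j^*\|+\sum_{i>k_*}w_i\Big\}.
$$

**Theorem 4.** *Consider normalized sigmoid gating with $k_*<k<2k_*$, and suppose that the vectors $\beta_j^*$ are pairwise linearly independent. Then $\mathbb E_XV(f_\theta,f_*)\gtrsim\mathcal D(\theta)$. For every $\alpha>0$, the posterior empties the surplus and*
$$
\lambda=\tfrac12\big[k_*(2d+3)+m\alpha\big].
$$

The proof is in Appendix B.3.

*(i) Convergence to the truth.* In [1], the gating biases are bounded, so the failure of splitting makes the overfitted model misspecified. Our prior lets the biases $\log w_i$ tend to $-\infty$. The same obstruction then forces the posterior toward the true experts.

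*(ii) The range is sharp.* If $k=2k_*$, duplicating every true expert preserves the density. By Lemma 5 below, $\Pi(\mathcal B_\chi(\epsilon))\gtrsim\epsilon^{k(2d+3)}$ for every $\alpha$. The emptying event has prior mass at most $n^{-m\alpha/2}$ up to logarithms. Proposition 1 therefore rules out emptying for large $\alpha$.

## 5 Discussion

Whether a Bayesian MoE removes its surplus experts depends on the gate as well as the prior. Shared experts admit a prior that works at every level of overfitting. Softmax gating does not. Normalized sigmoid gating removes a moderate surplus for every $\alpha$.

Some questions remain open. For the two routed gates, we have not found the exact learning coefficient when $k\ge2k_*$, and Theorem 3 gives only an upper bound. We also have not determined the coefficient of $\log\log n$, or the behavior of the weights at $\alpha=\alpha_c$.

---

# Appendices

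## A Heat Polynomials

For $z=(\mu,v)\in\mathbb R^2$, define $H_\ell$ by $e^{t\mu+t^2v/2}=\sum_{\ell\ge0}H_\ell(z)t^\ell$, with $H_\ell=0$ for $\ell<0$. Primes and superscripts in parentheses denote derivatives in $\mu$. We have
$$
H_\ell'=H_{\ell-1},\qquad \partial_vH_\ell=\tfrac12H_{\ell-2},\qquad \ell H_\ell=\mu H_{\ell-1}+vH_{\ell-2},\qquad H_\ell(\rho\mu,\rho^2v)=\rho^\ell H_\ell(\mu,v).
$$
Also, $\ell!\,H_\ell(\cdot,-1)$ is the $\ell$-th Hermite polynomial.

Fix $K=m+2$, so that $m_K\ge m$. Let $\mathcal P$ be the span of $H_0,\dots,H_K$. Every $U\in\mathcal P$ satisfies
$$
U(\zeta+z)=\sum_\ell U^{(\ell)}(\zeta)H_\ell(z).\tag{2}
$$
Thus translations act on $\mathcal P$ by triangular matrices with unit diagonal.

A *multiple zero* of $U$ is a point where $U=U'=0$. A *box of size* $\rho\in\{1,\frac12,\frac14,\dots\}$ is a set $[i\rho,(i+1)\rho)\times[j\rho^2,(j+1)\rho^2)$ with $i,j\in\mathbb Z$. Its area is $\rho^3$. Let $B^+$ be the union of a box $B$ and its eight neighbors.

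**Lemma 1.** *Let $U\in\mathcal P$ be non-zero. The constants below depend only on $K$.*

*(a) The number of multiple zeros of $U$ is bounded by a constant.*

*(b) If $B$ has size $\rho$ and center $\zeta$, and $U$ has no multiple zero in $B^+$, then*
$$
\operatorname{area}\{z\in B:|U(z)|\le1\}\lesssim\frac{\rho^3}{1+\max_\ell\rho^\ell|U^{(\ell)}(\zeta)|}.
$$

*Proof.* (a) At a multiple zero, expansion (2) begins with a non-zero multiple of $H_r$ for some $r\ge2$. By the recurrence, $H_r$ and $H_{r-1}$ have no common zero except the origin. By homogeneity, the multiple zero is therefore isolated. A real algebraic set defined by polynomials of bounded degree has a bounded number of connected components [21].

(b) By translation and dilation, assume $\rho=1$ and $\zeta=0$. Put $\|U\|=\max_\ell|U^{(\ell)}(0)|$. We claim that $|U|+|U'|\ge c\|U\|$ on $B$.

If not, there are $U_t\to U_\infty$ of norm one, where $U_t$ has no multiple zero in $B^+$ but $U_\infty$ has one at a point $z_*$ of the closure of $B$. Let $u_rH_r$ be the leading term of $U_\infty$ at $z_*$, so that $r\geq2$.

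Choose $A$ so that $H_r$ does not vanish on the vertical sides of $[-A,A]\times[-1,1]$. It has $r$ simple zeros on the bottom side. On the top side it has at most one zero, which is simple. For small $\tau$ and then large $t$, the function
$$
(\mu,v)\mapsto U_t\big(z_*+(\tau\mu,\tau^2v)\big)/(u_r\tau^r)
$$
is $C^1$-close to $H_r$ on this rectangle, so it shares these properties. It has no multiple zero there. By the implicit function theorem, its number of zeros in $\mu$ does not depend on $v$. This contradicts $r\ge2$ and proves the claim.

If $\|U\|\le2/c$, the bound is trivial. Otherwise $|U'|\ge c\|U\|/2$ on the sublevel set. For each $v$, we have $\int_{\{|U|\le1\}}|U'|\,d\mu\le2K$, and the bound follows. ∎

Now let
$$
P=\sum_{\ell=3}^Kb_\ell H_\ell,\qquad Q_j=\sum_{\ell=1}^Kc_{j\ell}H_\ell\quad(1\le j\le d),\tag{3}
$$
where all coefficients are independent and uniform on $[-1,1]$. For a fixed positive integer $R$ and $0<\delta\le1$, put
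$$
S_\delta=\operatorname{area}\{z\in[-R,R)^2:|P(z)|\le\delta,\ |Q_j(z)|\le\sqrt\delta\text{ for all }j\}.
$$

**Lemma 2.** *For $0\le h\le m_K$, we have $\mathbb E S_\delta^h\lesssim\delta^{\psi(h)}\log^C(2/\delta)$.*

*Proof.* By Hölder's inequality, it suffices to treat $h=m_q$ for $3\le q\le K$. Write $L=L_q$ and $T=2/\delta$.

Condition on the coefficients of $P$ of degree above $q$ and those of the $Q_j$ of degree above $L$. Replace $P$ by $P/\delta$ and $Q_j$ by $Q_j/\sqrt\delta$. All coefficients are now bounded by $T$. The vector $\xi$ of the remaining coefficients has density $\lesssim\delta^{q-2+dL/2}=\delta^{\psi(m_q)}$.

Let $S$ be the area on which $|P|\le1$ and all $|Q_j|\le1$, and let $S_B$ be the part of this area in a box $B$. It remains to show that
$$
\int_{\|\xi\|_\infty\le T}S^{m_q}\,d\xi\lesssim\log^CT,\tag{4}
$$
uniformly in the conditioned coefficients.

**Stage 1 – Localization.** Call a box $B$ *good* if none of $P,Q_1,\dots,Q_d$ has a multiple zero in $B^+$. By Lemma 1(a), for almost every $\xi$ there are $O(1)$ bad boxes of each size.

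Starting from the unit boxes, subdivide bad boxes until reaching size $\rho_0\asymp T^{-\dim\xi}$. This partitions the square into $O(\log T)$ good boxes and $O(1)$ boxes of size $\rho_0$. Hence
$$
S^{m_q}\lesssim(\log T)^{m_q}\Big(\rho_0^{3m_q}+\sum_B\mathbf 1_{\{B\text{ good}\}}S_B^{m_q}\Big),
$$
where the sum runs over all boxes in the square of size at least $\rho_0$. The first term in parentheses has bounded integral.

**Stage 2 – High coefficients.** Call $b_3$, $c_{j1}$ and $c_{j2}$ *low*, and call the other coordinates of $\xi$ *high*. The degrees of the high coordinates sum to $3(m_q-d-1)$.

Fix a box $B$ of size $\rho$ and center $\zeta$. Replace the high coordinates by
$$
P^{(\ell)}(\zeta)\quad(4\le\ell\le q),\qquad Q_j^{(\ell)}(\zeta)\quad(3\le\ell\le L).
$$
This change is affine, has determinant one, and does not involve the low coordinates. The new coordinates are $O(T)$.

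For each new coordinate $e$ of degree $\ell$, apply Lemma 1(b) raised to the power $\ell/3\ge1$. Multiplying these bounds gives
$$
\mathbf 1_{\{B\text{ good}\}}S_B^{m_q}\lesssim S_B^{d+1}\prod_{(e,\ell)}\frac{\rho^\ell}{1+\rho^\ell|e|}.
$$
Each factor in the product has integral $O(\log T)$.

**Stage 3 – Low coefficients.** Write $S_B^{d+1}$ as an integral over $z_0,\dots,z_d\in B$, and integrate the low coefficients first. Use the coordinates $(\mu,u)$ with $u=H_2(z)$. Their Jacobian is constant, and $H_3=\mu(u-\mu^2/3)$. By symmetry, assume that $|\mu_0|$ is the largest of the $|\mu_i|$.

The constraint on $P(z_0)$ confines $b_3$ to an interval of length $\lesssim\min(T,|H_3(z_0)|^{-1})$.

For $1\le i\le d$, put $\tilde u_i=u_i-u_0\mu_i/\mu_0$. Subtracting $(\mu_i/\mu_0)Q_j(z_0)$ from $Q_j(z_i)$ confines $c_{j2}$ to an interval of length $\lesssim\min(T,\|\tilde u\|^{-1})$. Given $c_{j2}$, the coefficient $c_{j1}$ lies in an interval of length $2/|\mu_0|$.

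Therefore, uniformly in the high coefficients,
$$
\int S_B^{d+1}\,d(\text{low})\lesssim\int_{B^{d+1}}\Phi,
$$
where
$$
\Phi=\mathbf 1_{\{|\mu_0|=\max_i|\mu_i|\}}\min\Big(T,\frac1{|\mu_0|\,|u_0-\mu_0^2/3|}\Big)\frac{\min(T,\|\tilde u\|^{-1})^d}{|\mu_0|^d}.
$$
The integral of $\Phi$ over the whole product of squares is $O(\log^3T)$. Indeed, $\tilde u$ contributes $O(\log T)$. The variables $\mu_1,\dots,\mu_d$ then cancel the factor $|\mu_0|^{-d}$, and $(\mu_0,u_0)$ contributes $O(\log^2T)$.

Boxes of one size are disjoint, and there are $O(\log T)$ sizes. Summing over $B$ proves (4). ∎

## B Proof of Main Results

We use three auxiliary lemmas, proved in Appendix C. For shared experts, set every $\beta$ equal to zero. For $\vartheta=(\beta,a,\mu,v)$, define polynomials $\phi_{\gamma\ell}$ by
$$
\exp\big(\beta^\top x+t\,a^\top x+t\mu+t^2v/2\big)=\sum_{\gamma\in\mathbb N^d,\ \ell\ge0}\phi_{\gamma\ell}(\vartheta)\,x^\gamma t^\ell .
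$$
If $\beta,\mu$ have degree one and $a,v$ have degree two, then $\phi_{\gamma\ell}$ is homogeneous of degree $|\gamma|+\ell$. By the heat equation, the Taylor series at a point $\zeta=(\beta_\zeta,\eta_\zeta)$ is
$$
e^{\beta^\top x}\mathcal N_\eta=\sum_{\gamma,\ell}\phi_{\gamma\ell}(\vartheta-\zeta)\,x^\gamma e^{\beta_\zeta^\top x}\,\partial_\mu^\ell\mathcal N_{\eta_\zeta}.\tag{5}
$$

**Lemma 3.** *In the settings of Theorems 1 and 2, there is $C$ such that the following holds for small $\epsilon$. Every $\theta\in\mathcal B(\epsilon)$ admits a partition of its experts into cells $\mathcal V_1,\dots,\mathcal V_{k_*}$ and a normalization such that*
$$
\Big|\sum_{i\in\mathcal V_j}w_i\phi_{\gamma\ell}(\vartheta_i-\vartheta_j^*)-w_j^*\mathbf 1_{\{\gamma=0,\ \ell=0\}}\Big|\le C\epsilon\qquad(|\gamma|\le2,\ \ell\le K+1).
$$
*For shared experts, the normalization rescales the weights so that $\sum_iw_i=\sum_jw_j^*$. For softmax gating, some cell $\mathcal V_l$ is a singleton $\{i_0\}$, and the normalization rescales all weights and shifts all $\beta_i$ so that $(w_{i_0},\beta_{i_0})=(w_l^*,\beta_l^*)$. The normalized parameters are bounded by $C$.*

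For a matrix $A$, put $J(A)=\det(I+AA^\top)^{1/2}$.

**Lemma 4.** *In fixed dimensions, the following statements hold.*

*(a) The value $J(A)$ changes by a bounded factor if we add a bounded matrix to $A$, or multiply $A$ on either side by a bounded matrix with bounded inverse.*

*(b) If $\xi$ is uniform on $[-1,1]^r$, where $r$ is the number of rows of $A$, then $1/J(A)\lesssim\mathbb P(\|A^\top\xi\|_\infty\le1)$.*

*(c) If $F$ is a polynomial map of bounded degree on a bounded box, then $\int_{\{\|F\|\le C\}}J(\nabla F)\lesssim1$, uniformly in the coefficients of $F$.*

**Lemma 5.** *Consider any of the three gates. Suppose that the experts are partitioned into cells. Suppose also that the experts of $\mathcal V_j$ lie in a sufficiently small fixed neighborhood of $\eta_j^*$, and that one of them has $w_i\gtrsim1$. If some function $\Gamma(x)$ satisfies*
$$
\Big|\sum_{i\in\mathcal V_j}s_i\mathcal N_{\eta_i}-\Gamma s_j^*\mathcal N_{\eta_j^*}\Big|\lesssim\epsilon\, e^{-0.45y^2/v_j^*}\quad\text{for all }j,
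$$
*then $\theta\in\mathcal B_\chi(C\epsilon)$.*

In such a neighborhood, every fixed-order parameter derivative of $\mathcal N_\eta$ is $\lesssim e^{-0.45y^2/v_j^*}$. Taylor remainders therefore have the form required by Lemma 5.

### B.1 Proof of Theorems 1 and 2

**Proof overview.** In both theorems, $\alpha_c=(p-2)/2+\psi(m)/m$. We prove the two estimates
$$
\int_{\mathcal B(\epsilon)}\prod_{i=1}^k(\bar w_i\vee\epsilon)^{\alpha_c-\alpha}\,d\Pi\lessapprox\epsilon^{D+m\alpha_c},\tag{6}
$$
$$
\Pi(\mathcal B_\chi(\epsilon))\gtrsim\epsilon^{D+m\min(\alpha,\alpha_c)}.\tag{7}
$$
Stages 1–3 establish (6), Stage 4 establishes (7), and Stage 5 deduces the theorems.

**Stage 1 – The equations of a cell.** Fix a cell from Lemma 3, with true weight $w^*$. Discard its experts of weight at most $\epsilon$, which only changes the constants. Label the heaviest expert $0$, so that $w_0\asymp1$, and label the others $1,\dots,h$, where $h\le m$.

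Within the cell, let $\beta_i$, $a_i$ and $z_i=(\mu_i,v_i)$ denote increments from the true parameters. Lemma 3 gives
$$
\sum_iw_iH_\ell(z_i)=w^*\mathbf 1_{\{\ell=0\}}+O(\epsilon)\qquad(0\le\ell\le K),\tag{8}
$$
$$
\sum_iw_i\big[\beta_iH_\ell(z_i)+a_iH_{\ell-1}(z_i)\big]=O(\epsilon)\qquad(0\le\ell\le K+1),\tag{9}
$$
$$
\sum_iw_i\big(\|\beta_i\|^2+\|a_i\|^2\big)=O(\epsilon).\tag{10}
$$
To obtain (10), let $\gamma$ be twice a coordinate vector and work in that coordinate. The case $\ell=0$ bounds $\sum w_i\beta_i^2$. The case $\ell=2$ bounds $\sum w_i(a_i^2+2a_i\beta_i\mu_i+\beta_i^2H_2(z_i))$, and we use $a^2+2a\beta\mu\ge a^2/2-2\beta^2\mu^2$.

**Stage 2 – The volume of a cell.** For $i\geq1$, restrict $w_i$ to $(\omega_i/2,\omega_i]$, where $\epsilon\le\omega_i\lesssim1$. Put $\delta_i=\epsilon/\omega_i$. We use Lebesgue measure in $w_0$, the ratios $w_i/\omega_i$ and the increments. We claim that
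$$
\operatorname{vol}\{\text{solutions of (8)–(10)}\}\lessapprox\epsilon^{p+1}\prod_{i=1}^h\delta_i^{\alpha_c}.\tag{11}
$$
If $h=0$, equations (8) and (9) fix all $p+1$ parameters to within $O(\epsilon)$. We therefore assume $h\ge1$.

For $\mathbf y=(y_1,\dots,y_h)\in(\mathbb R^2)^h$ and the random polynomials (3), define
$$
\Omega_P(\mathbf y)=\mathbb P\big(|P(y_i)|\le\delta_i\ \forall i\big),\qquad
\Omega_Q(\mathbf y)=\mathbb P\big(|Q_1(y_i)|\le\sqrt{\delta_i}\ \forall i\big).
$$
We use positions relative to the true expert and positions relative to expert $0$:
$$
\mathbf z=(z_i)_{i=1}^h,\qquad \tilde{\mathbf z}=(z_i-z_0)_{i=1}^h.
$$

*Stage 2.1: Slopes.* Fix weights and positions satisfying (8), and fix the $\beta_i$. For each coordinate of the $a_i$, equation (9) prescribes $\sum_iw_ia_iH_\ell(z_i)$ up to $O(\epsilon)$ for $0\le\ell\le K$. By (2), it likewise prescribes $\sum_iw_ia_iH_\ell(z_i-z_0)$.

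The case $\ell=0$ confines $a_0$, given the other slopes, to an interval of length $O(\epsilon)$. The cases $\ell\ge1$ do not involve $a_0$. By (10), the variables $a_i/\sqrt{\delta_i}$ are bounded. After division by $\epsilon$, their coefficient matrix is $[\delta_i^{-1/2}H_\ell(z_i-z_0)]$, up to column factors $\asymp1$. Lemma 4 bounds the volume for this coordinate by a constant times
$$
\epsilon\,\Omega_Q(\tilde{\mathbf z})\prod_i\delta_i^{1/2}.
$$
For softmax gating, each coordinate of the $\beta_i$ contributes a further factor $\lesssim\epsilon\prod_i\delta_i^{1/2}$, by (10) and the case $\ell=0$ of (9). The total volume of the slopes is therefore
$$
\lesssim\epsilon^{p-2}\,\Omega_Q(\tilde{\mathbf z})^d\prod_i\delta_i^{(p-2)/2}.\tag{12}
$$

We also have $\Omega_Q(\tilde{\mathbf z})\lesssim\Omega_Q(\mathbf z)$. To see this, take $Q$ in the event defining $\Omega_Q(\tilde{\mathbf z})$. Applying (8) to $Q(\cdot-z_0)$ gives
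$$
|Q(-z_0)|\lesssim\epsilon+\sum_i\omega_i\sqrt{\delta_i}\lesssim\sqrt\epsilon .
$$
Hence $\widehat Q=Q(\cdot-z_0)-Q(-z_0)$ satisfies $|\widehat Q(z_i)|\lesssim\sqrt{\delta_i}$. The linear map $Q\mapsto\widehat Q$ is bounded and preserves volume on the span of $H_1,\dots,H_K$. Dividing $\widehat Q$ by a constant proves the inequality. Thus (12) also holds with $\mathbf z$ in place of $\tilde{\mathbf z}$.

*Stage 2.2: Weights.* Let $H=(H_0,\dots,H_K)^\top$, let $e_0,\dots,e_K$ be the standard basis, and put
$$
F=\epsilon^{-1}\Big(\sum_iw_iH(z_i)-w^*e_0\Big),\qquad
J_0(\mathbf y)=J\big([\delta_i^{-1}H_\ell(y_i)]_{3\le\ell\le K,\ 1\le i\le h}\big).
$$
Equation (8) says that $F$ is bounded. Lemma 4(b) gives $1/J_0\lesssim\Omega_P$. We regard $F$ as a polynomial in $w_0$, $z_0$ and the ratios $w_i/\omega_i$, and split the solution set into two parts.

*Case I: $J_0(\tilde{\mathbf z})\ge J_0(\mathbf z)$.* Hold $\mathbf y=\mathbf z$ fixed. Multiply $\nabla F$ on the left by the matrix of translation by $-z_0$. Its columns become
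$$
\epsilon^{-1}e_0,\qquad \epsilon^{-1}w_0e_1,\qquad \tfrac12\epsilon^{-1}w_0e_2,\qquad \delta_i^{-1}H(z_i-z_0).
$$
By the Cauchy–Binet formula, $J^2$ is the sum of the squares of all minors, including the empty minor $1$. Hence $J(\nabla F)\gtrsim\epsilon^{-3}J_0(\tilde{\mathbf z})\ge\epsilon^{-3}J_0(\mathbf y)$.

*Case II: $J_0(\tilde{\mathbf z})<J_0(\mathbf z)$.* Hold $\mathbf y=\tilde{\mathbf z}$ fixed, so that varying $z_0$ translates the whole cell. By (8), the two columns for $z_0$ are
$$
\epsilon^{-1}w^*e_1+O(1),\qquad \tfrac12\epsilon^{-1}w^*e_2+O(1).
$$
The columns for the ratios are $\delta_i^{-1}H(z_i)$. Multiply the column for $w_0$ by $w_0$, and add to it these columns with coefficients $w_i/\omega_i$. The result is $\epsilon^{-1}w^*e_0+O(1)$. By Lemma 4(a), $J(\nabla F)\gtrsim\epsilon^{-3}J_0(\mathbf z)\ge\epsilon^{-3}J_0(\mathbf y)$.

In either case, Lemma 4(c) bounds the volume of the fiber over $\mathbf y$ by a constant times $\epsilon^3\Omega_P(\mathbf y)$. Together with (12), this bounds the left side of (11) by a constant times
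$$
\epsilon^{p+1}\prod_i\delta_i^{(p-2)/2}\int_{[-R,R)^{2h}}\Omega_P(\mathbf y)\,\Omega_Q(\mathbf y)^d\,d\mathbf y,
$$
for a fixed large $R$. By Fubini's theorem, Hölder's inequality and Lemma 2, the integral equals
$$
\mathbb E\prod_iS_{\delta_i}\le\prod_i\big(\mathbb ES_{\delta_i}^h\big)^{1/h}\lessapprox\prod_i\delta_i^{\psi(h)/h}.
$$
Since $\psi(h)/h\ge\psi(m)/m$ and $\delta_i\le1$, the claim (11) follows.

**Stage 3 – Summing over cells.** There are finitely many partitions and choices of distinguished experts, so we fix one.

For softmax gating, the normalized parameters other than $(w_{i_0},\beta_{i_0})$ have density $\lesssim\prod_{i\ne i_0}w_i^{\alpha-1}$. The singleton cell contributes $\epsilon^{d+2}$ in place of $\epsilon^{p+1}$.

For shared experts, multiply the normalized weights by a variable in $[1,1+\epsilon]$. This preserves (8)–(10) and makes the weights free variables, at the cost of a factor $\epsilon^{-1}$.

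In both cases, the factors attached to the heaviest experts multiply to $\epsilon^D$, and $\bar w_i\asymp w_i$. Split the range of each of the other $m$ weights into $(0,\epsilon]$ and $O(\log(1/\epsilon))$ dyadic intervals. A weight in $(0,\epsilon]$ contributes $\lesssim\epsilon^\alpha\epsilon^{\alpha_c-\alpha}=\epsilon^{\alpha_c}$ to (6). By (11), a weight in $(\omega_i/2,\omega_i]$ contributes $\omega_i^{\alpha_c}\delta_i^{\alpha_c}=\epsilon^{\alpha_c}$. This proves (6).

**Stage 4 – Matching constructions.** Fit each true expert except the first by one expert within distance $\epsilon$. Each such cell has mass $\asymp\epsilon^{p+1}$. We place the remaining $m+1$ experts near the first true expert, in one of three ways. In each case, Lemma 5 applies with $\Gamma=1$.

*Emptying.* Put one expert within $\epsilon$ of the truth. Give the others weights below $\epsilon$ and parameters in a small fixed neighborhood of the truth. The mass is $\gtrsim\epsilon^{p+1+m\alpha}$.

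*Splitting when $m\le d+1$.* Give $m$ experts weights near $w_1^*/(m+1)$ and increments of size $O(\sqrt\epsilon)$. Choose the last expert so that the total weight is $w_1^*+O(\epsilon)$ and the weighted sum of the increments is $O(\epsilon)$. A first-order Taylor expansion leaves an error $O(\epsilon)$. The mass is $\gtrsim\epsilon^{p+1+mp/2}=\epsilon^{p+1+m\alpha_c}$.

*Splitting when $m_{r-1}<m\le m_r$ with $r\geq4$.* Since $m_{r-1}\ge r-2$, we have $r\le m+1$. Let $x_0,\dots,x_m$ be the Gauss–Hermite nodes. Their positive quadrature weights, multiplied by $w_1^*$, solve
$$
\sum_iw_iH_\ell(x_i,-1)=w_1^*\mathbf 1_{\{\ell=0\}}\qquad(0\le\ell<r).
$$
This linear system has full row rank, because the nodes are distinct.

Put $\rho=\epsilon^{1/r}$ and $z_i=(\rho\mu_i',\rho^2v_i')$, where $(\mu_i',v_i')$ ranges over a small fixed neighborhood of $(x_i,-1)$. For each such choice, the weights $w_i\asymp1$ satisfying (8) for $\ell<r$ have volume $\gtrsim\prod_{\ell<r}\epsilon\rho^{-\ell}$. The volume in weights and positions is therefore
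$$
\gtrsim\rho^{3(m+1)}\prod_{\ell=0}^{r-1}\epsilon\rho^{-\ell}=\epsilon^3\rho^{3m}\prod_{\ell=3}^{r-1}\epsilon\rho^{-\ell}.
$$

Next, take all slopes in a cube of side $\sqrt\epsilon$ about zero. In each coordinate, the linear form in (9) has size $O(\sqrt\epsilon\,\rho^{\ell-1})$ for $1\le\ell\le r$. For softmax gating, the form with $\ell=0$ has size $O(\sqrt\epsilon)$.

Divide the joint range of these forms into cubes of side $\epsilon$. Choose the cube with the largest preimage, and translate that preimage so that one of its points becomes the origin. On the resulting set, all slopes are $O(\sqrt\epsilon)$ and all the forms are $O(\epsilon)$. Its volume is
$$
\gtrsim\epsilon^{(p-2)(1+m/2)}\prod_{\ell=1}^{\lfloor r/2\rfloor}\big(\sqrt\epsilon\,\rho^{-\ell}\big)^d .
$$
Expand to first order in the slopes and to degree $r-1$ in $z$. By (5), the total error is $O(\epsilon+\rho^r)=O(\epsilon)$. By (1), the product of the two volumes is $\gtrsim\epsilon^{p+1+m\alpha_c}$.

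Finally, all these constructions fix $\sum_iw_i$ to within $O(\epsilon)$. For softmax gating, they also fix $\sum_i\bar w_i\beta_i$ to within $O(\epsilon)$. Small common rescalings of the weights and shifts of the $\beta_i$ preserve $f_\theta$. They produce $\asymp\epsilon^{-1}$ disjoint copies of comparable mass for shared experts, and $\asymp\epsilon^{-d-1}$ for softmax gating. This proves (7).

**Stage 5 – The posterior.** Suppose first that $\alpha\ge\alpha_c$. Then (6) gives
$$
\Pi\big(\mathcal B(\epsilon)\cap\{\min_i\bar w_i\le\tau\}\big)\lessapprox\tau^{\alpha-\alpha_c}\epsilon^{D+m\alpha_c}\qquad(\epsilon\le\tau\le1).
$$

Now suppose that $\alpha<\alpha_c$, and let $w_\dagger$ be the $(k_*+1)$-th largest of the $\bar w_i$. On $\mathcal B(\epsilon)$, at least $k_*$ weights are $\gtrsim1$. The integrand in (6) is therefore $\gtrsim[\epsilon^{m-1}(w_\dagger\vee\epsilon)]^{\alpha_c-\alpha}$, and
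$$
\Pi\big(\mathcal B(\epsilon)\cap\{w_\dagger\vee\epsilon\ge\tau\epsilon\}\big)\lessapprox\tau^{-(\alpha_c-\alpha)}\epsilon^{D+m\alpha}\qquad(\tau\ge1).
$$

Taking $\tau=1$ and using (7) and Proposition 1 gives the learning coefficient. Taking $\tau=(\log n)^{-C}$ in the first display gives retention when $\alpha>\alpha_c$.

Taking $\tau=(\log n)^C$ in the second display shows that the posterior concentrates on $\mathcal B(\epsilon_n)\cap\{w_\dagger\le\tau\epsilon_n\}$. On this set, each cell has exactly one expert whose weight is not $O(\tau\epsilon_n)$. Equations (8) and (9) place it within $O(\tau\epsilon_n)$ of the true expert. Hence the posterior empties the surplus. ∎

### B.2 Proof of Theorem 3

Let $r=\lceil k^{1/(d+2)}\rceil$. For large $k$, we can give every true expert a cell of at least $r^{d+1}$ fitted experts.

In cell $j$, start with increments $a=0$ and $v=-1$, and place $(\beta,\mu)$ on the product of $d+1$ Gauss–Hermite rules with $r$ nodes. Use the product weights multiplied by $w_j^*$. If the cell has additional experts, repeat nodes and divide their weights.

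For $|\gamma|+\ell<r$, the sum $\sum_iw_i\phi_{\gamma\ell}$ is then $w_j^*$ times the coefficient of $x^\gamma t^\ell$ in $e^{\|x\|^2/2}$. There are at most $r^{d+1}$ such equations. By tensor-product interpolation, they have full row rank as linear equations in the weights. Hence, for all increments in a fixed neighborhood of this configuration, the equations hold to within $\epsilon$ on a set of weights $w_i\asymp1$ of volume $\gtrsim\epsilon^{r^{d+1}}$.

Dilate the increments to $(\rho\beta,\rho^2a,\rho\mu,\rho^2v)$, where $\rho=\epsilon^{1/r}$. This multiplies volume by $\rho^{3(d+1)}$ for each expert. By (5), Lemma 5 applies with $\Gamma(x)=e^{\rho^2\|x\|^2/2}$. Therefore
$$
\Pi(\mathcal B_\chi(\epsilon))\gtrsim\epsilon^{3(d+1)k/r+k_*r^{d+1}}\ge\epsilon^{\Lambda}
$$
for a suitable $C_0$. The event that at least $j$ of the $\bar w_i$ are below $n^{-c}$ has prior mass $\lesssim n^{-c\alpha j}$. Both claims now follow from Proposition 1. For the final assertion, take $j=m$ and $c$ slightly below $1/2$. ∎

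### B.3 Proof of Theorem 4

Write $E(g)=1+e^{-g}=1/\sigma(g)$ and $g_j(x)=\beta_j^{*\top}x+\log w_j^*$. For a non-constant real affine function $g$, let
$$
\mathcal H(g)=\{x\in\mathbb C^d:g(x)=\mathrm i\pi\}.
$$
Then $E(g)$ vanishes on $\mathcal H(g)$. We use three facts.

**(F1)** A real affine function that is constant on $\mathcal H(g)$ equals $\kappa g+c$ with $\kappa,c$ real. Its value there is $\mathrm i\pi\kappa+c$. In particular, if it vanishes there, it vanishes identically.

**(F2)** If $F$ is a finite sum of sigmoids of real affine functions, then $FE(g)$ is holomorphic at generic points of $\mathcal H(g)$ and takes a constant value at those points. Indeed, a term $E(g)/E(\tilde g)$ vanishes there unless $E(\tilde g)\equiv0$ on $\mathcal H(g)$. In that case $\tilde g=\kappa g+c$, and the value is $1/\kappa$.

**(F3)** Suppose that $E(g')=cE(g'')$ on $\mathcal H(g)$, where $g',g''$ are real affine and $g'$ is non-constant there. Then $g'-g''$ is an even integer multiple of $g$. Indeed, linear independence of exponentials gives $c=1$ and $e^{g'-g''}=1$ on $\mathcal H(g)$, and we apply (F1).

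Suppose that the inverse bound fails. Then there is a sequence along which $\mathbb E_XV(f_\theta,f_*)/\mathcal D(\theta)\to0$. Since $\mathcal D$ is bounded, the numerator tends to zero. Pass to a subsequence on which $\bar w$, $\sum_iw_i$ and all $(\beta_i,\eta_i)$ converge.

**Stage 1 – Identifying the limit.** If $\sum_iw_i\to0$, the limiting scores are $\bar w_ie^{\beta_i^\top x}$, up to a common factor. Otherwise, each limiting score is a sigmoid or zero. Call an expert *active* if its limiting score is non-zero.

The limiting density is $f_*$. For almost every $x$, distinct experts give linearly independent Gaussian densities. Hence every active expert equals some $\eta_j^*$. If $F_j$ is the sum of the scores of those equal to $\eta_j^*$, then $F_j>0$ and
$$
F_jE(g_j)=F_lE(g_l)\quad\text{for all }j,l.
$$
By (A.1), this identity extends meromorphically to $\mathbb C^d$. Since $k<2k_*$, some $F_l$ has a single term. Fix $j\ne l$.

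If $\sum_iw_i\to0$, then $F_j$ is entire and $F_l$ has no zeros. The left side vanishes on $\mathcal H(g_j)$ but the right side does not vanish identically there, a contradiction.

Therefore $F_l=\sigma(g)$ for a real affine function $g$, and
$$
F_jE(g_j)E(g)=E(g_l).
$$
Restricting to $\mathcal H(g_j)$ and using (F2) and (F3) gives $g=g_l+2\kappa g_j$ for an integer $\kappa$. If $\kappa\ne0$, restricting to $\mathcal H(g)$ likewise gives $g_l-g_j=2\kappa'g$ for an integer $\kappa'$. Comparing the coefficients of $\beta_l^*$ yields $1=2\kappa'$, which is impossible.

Thus $g=g_l$, and $F_j=\sigma(g_j)$ for every $j$. Each summand $\sigma(\tilde g)$ of $F_j$ satisfies $\tilde g\le g_j$ on $\mathbb R^d$, so $\tilde g-g_j$ is constant. Letting $g_j\to\infty$ shows that there is exactly one summand. After relabelling, we conclude that $\theta_j\to\theta_j^*$ for $j\le k_*$ and $w_i\to0$ for $i>k_*$.

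**Stage 2 – First-order coefficients.** We have
$$
\Big(\sum_is_i\Big)(f_\theta-f_*)=\sum_is_i(\mathcal N_{\eta_i}-f_*)-\sum_js_j^*(\mathcal N_{\eta_j^*}-f_*).
$$
Divide by $\mathcal D(\theta)$, pass to a further subsequence, and apply Fatou's lemma. This gives, almost everywhere,
$$
\sum_{j\le k_*}\Big[\sigma'(g_j)\,\dot g_j\,(\mathcal N_{\eta_j^*}-f_*)+\sigma(g_j)\,\dot\eta_j^\top\nabla_\eta\mathcal N_{\eta_j^*}\Big]+\sum_{i>k_*}\dot w_ie^{\beta_i^\top x}(\mathcal N_{\eta_i}-f_*)=0.
$$
Here the $\dot g_j$ are real affine, $\dot w_i\ge0$, and the dotted quantities are not all zero.

Linear independence in $y$ gives $\dot\eta_j=0$. It also gives $\dot w_i=0$ unless $\eta_i$ is a true expert. Let $G_j$ be the sum of $\dot w_ie^{\beta_i^\top x}$ over those $i>k_*$ with $\eta_i=\eta_j^*$. Comparing the coefficients of $\mathcal N_{\eta_j^*}$ shows that
$$
\sigma(-g_j)\,\dot g_j+G_jE(g_j)
$$
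does not depend on $j$.

For $l\ne j$, the $l$-th expression is holomorphic at generic points of $\mathcal H(g_j)$, where $\sigma(-g_j)$ has a pole. Hence $\dot g_j$ vanishes on $\mathcal H(g_j)$, and $\dot g_j=0$ by (F1). Since $m<k_*$, some $G_l$ is zero, and therefore all $G_j$ are zero. All dotted quantities vanish, a contradiction.

**Stage 3 – The posterior.** The inverse bound gives $\Pi(\mathcal B(\epsilon))\lesssim\epsilon^{k_*(2d+3)+m\alpha}$. The emptying construction in Appendix B.1, together with Lemma 5, gives the matching lower bound for $\mathcal B_\chi(\epsilon)$. Proposition 1 yields the learning coefficient and shows that the posterior concentrates on $\mathcal B(\epsilon_n)$. On this set, $\mathcal D(\theta)\lesssim\epsilon_n$. ∎

## C Proof of Auxiliary Results

### C.1 Proof of Proposition 1

Let $A=\mathcal B_\chi(n^{-1/2})$, and let $\Pi_A$ be the prior conditioned on $A$. Jensen's inequality gives
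$$
\Pi(A)/Z_n\le\int\mathcal L_n^{-1}\,d\Pi_A.
$$
The right side has expectation at most $(1+1/n)^n$, which proves the first claim.

For the second claim, we use the standard testing argument [22]. The density is Lipschitz in total variation as a function of $\bar w$, $\sum_iw_i$ and the other parameters. Hence the complement of $\mathcal B(\epsilon_n)$ has an $(\epsilon_n/4)$-net of size at most $n^{C'}$, where $C'$ does not depend on $C\geq1$.

For each net point $f$, reject if the empirical frequency of $\{f>f_*\}$ exceeds its true probability by more than $3\epsilon_n/8$. Let $T_n$ indicate that some test rejects. Hoeffding's inequality gives
$$
\mathbb E_*T_n\le n^{C'}e^{-n\epsilon_n^2/4},\qquad \mathbb E_\theta(1-T_n)\le e^{-n\epsilon_n^2/4}\quad\text{for }\theta\notin\mathcal B(\epsilon_n).
$$
By Fubini's theorem,
$$
\mathbb E_*\Big[(1-T_n)\int_{A_n}\mathcal L_n\,d\Pi\Big]\le\Pi(A_n\cap\mathcal B(\epsilon_n))+e^{-n\epsilon_n^2/4}.
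$$
Take $C$ large and apply Markov's inequality. ∎

### C.2 Proof of Lemma 3

It suffices to show that every sequence with $\epsilon:=\mathbb E_XV(f_\theta,f_*)\to0$ has a subsequence on which the conclusion holds with a fixed constant. We may assume that $\bar w$ and all $\vartheta_i$ converge. The limiting density is $f_*$.

**Stage 1 – Normalization.** For almost every $x$, the $\mu$-derivatives of the densities of finitely many distinct experts are linearly independent in $y$. In particular, each $\eta_j^*$ is the limit of an expert with positive limiting weight.

For softmax gating, $k<2k_*$ implies that some $\eta_l^*$ is the limit of exactly one fitted expert $i_0$. Normalize as in the statement. The normalized parameters still converge.

Let $\nu=\sum_iw_i\delta_{\vartheta_i}-\sum_jw_j^*\delta_{\vartheta_j^*}$, and group its atoms according to their limits $\zeta$. Let $M^\zeta_{\gamma\ell}$ be the integral of $\phi_{\gamma\ell}(\vartheta-\zeta)$ against $\nu$ over the group of $\zeta$. For an integer $N\ge K+3$ chosen below, put
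$$
M=\max_{\zeta,\ |\gamma|+\ell\le N}|M^\zeta_{\gamma\ell}|.
$$

**Stage 2 – Higher-order terms.** For variables $\Delta_1,\dots,\Delta_k$, consider the polynomial vectors $(\phi_{\gamma\ell}(\Delta_i))_{i\le k}$ of positive degree. By Hilbert's basis theorem, the module that they generate is generated by those of degree at most some $N$.

Let $\mathcal O$ be the Noetherian local ring of convergent power series in the $\Delta_i$, with maximal ideal $\mathfrak m$. Let $\mathcal M\subset\mathcal O^k$ be the module generated by these vectors. By homogeneity, the vectors of degree above $N$ belong to $\mathfrak m\mathcal M$.

Suppose that $R$ is analytic at zero and that its Taylor series is a series in the $\phi_{\gamma\ell}$ of degree above $N$. Then $(R(\Delta_i))_i$ belongs to $\mathfrak m\mathcal M+\mathfrak m^s\mathcal O^k$ for every $s$. By Krull's intersection theorem, it belongs to $\mathfrak m\mathcal M$. Pairing it with the weights of one group, padded with zeros, gives
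$$
\Big|\int_{\text{group of }\zeta}R(\vartheta-\zeta)\,d\nu\Big|\le o(1)\,M.\tag{13}
$$

**Stage 3 – Linear independence.** Put $\iota=0$ for shared experts and $\iota=1$ for softmax gating. Then
$$
\Big(\sum_is_i\Big)(f_\theta-f_*)=\int e^{\beta^\top x}(\mathcal N_\eta-\iota f_*)\,d\nu.\tag{14}
$$
In the expansion (5) of the right side, $M^\zeta_{\gamma\ell}$ multiplies
$$
F^\zeta_{\gamma\ell}=x^\gamma e^{\beta_\zeta^\top x}\big(\partial_\mu^\ell\mathcal N_{\eta_\zeta}-\iota\mathbf 1_{\{\ell=0\}}f_*\big).
$$
For softmax gating, omit the functions with $\zeta=\vartheta_l^*$ and $\ell=0$. Their coefficients vanish by the normalization.

The remaining functions are linearly independent. For softmax gating, $\mathcal N_{\eta_l^*}$ itself occurs only through $f_*$, so the total coefficient of $f_*$ in any linear relation vanishes. In both models, independence in $y$ then leaves relations among distinct functions $x^\gamma e^{\beta^\top x}$. These are trivial by (A.1).

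Choose bounded, compactly supported test functions dual to the remaining $F^\zeta_{\gamma\ell}$ of degree at most $N$. Integrating (14) against them and using (13) gives $M\le C\epsilon+o(1)M$. Hence $M\lesssim\epsilon$.

Finally, put the experts converging to $\vartheta_j^*$ in $\mathcal V_j$. Every other group has only positive weights, with total at most $M$. Assign these groups to any cell, avoiding $\mathcal V_l$ for softmax gating. This changes the required sums by $O(\epsilon)$. ∎

### C.3 Proof of Lemmas 4 and 5

*Proof of Lemma 4.* If $t_1,t_2,\dots$ are the singular values of $A$, then $J(A)\asymp\prod_j(1+t_j)$. Part (a) follows from the min–max characterization of singular values.

For (b), the event contains a rectangle aligned with the singular vectors and having sides $\asymp\min(1,1/t_j)$.

For (c), $J(\nabla F)$ is at most the sum of the absolute values of all minors, including the empty one. For each minor, fix the variables that it does not use and apply the area formula to the corresponding components of $F$. The image lies in a bounded set. By Bézout's theorem, each point has a bounded number of non-degenerate preimages. ∎

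*Proof of Lemma 5.* Let $R$ be the sum over $j$ of the differences in the statement. Direct calculation gives
$$
\Big(\sum_is_i\Big)(f_\theta-f_*)=R-f_*\int R\,dy .
$$
Hence $|f_\theta-f_*|\lesssim\epsilon\sum_je^{-0.45y^2/v_j^*}$. We also have $f_\theta\gtrsim e^{-0.55y^2/v_j^*}$ for every $j$. Therefore $\int(f_\theta-f_*)^2/f_\theta\,dy\lesssim\epsilon^2$, uniformly in the input. ∎
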